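# A Simple Analysis of Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Kanchanapally, Liang and Woodruff showed that a one-round distributed PCA protocol preserves the cost of every solution to $k$-means or subspace clustering, up to a factor $1\pm\epsilon$ and a fixed additive constant. We give a short proof of this theorem, with the same dimension and communication. The proof has two steps: the part of the data that the protocol discards has small spectral norm, and the change in cost is a single inner product with that part. Only textbook linear algebra is used. The same argument removes the additive error term from the guarantee for the fast randomized version of the protocol.

## 1 Introduction

When a data set is spread over many servers, it pays to reduce its dimension before clustering it. Principal Component Analysis (PCA) is the standard tool. Feldman et al. (2013) proved that projecting onto the top $O(k/\epsilon^2)$ principal components preserves the $k$-means cost of every set of centers, up to a factor $1\pm\epsilon$ and an additive constant that does not depend on the centers.

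Exact principal components are costly to compute in a distributed system. A cheap substitute is Algorithm disPCA (Qu et al., 2002; Feldman et al., 2013). Each of $s$ servers sends its top $t$ singular values and right singular vectors, and a coordinator runs PCA on what it receives. The main theorem of Balcan et al. (2014, Section 3.1) says that this substitute works equally well. For $k$-means in $\mathbb R^d$, $t=O(k/\epsilon^2)$ suffices, so the communication is $O(skd/\epsilon^2)$ words. For clustering with $k$ subspaces of dimension $r$, $t=O(rk/\epsilon^2)$ suffices.

Their proof compares the data $P$ with the projected data $\tilde P$ through a *close projection* property. This consists of two bounds, on $\|PX-\tilde PX\|_F^2$ and on $\|PX\|_F^2-\|\tilde PX\|_F^2$, where $X$ is an orthonormal basis for the span of the centers. Each bound is split into three terms by means of two intermediate data sets, and one of these data sets needs a cost estimate of its own. The costs of $P$ and $\tilde P$ are then compared point by point, inside the span of the centers, using a weak triangle inequality. We show that these steps can be bypassed.

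**Our Contributions.**

*Simpler Proof:* We prove the theorem in full (Theorem 2), for linear and affine centers, from two short lemmas. Lemma 1 bounds one number, the spectral norm of the residual $E=P-\tilde P$. Lemma 3 shows that such a bound preserves the distance to every low rank matrix $C$. Taking the rows of $C$ to lie on the centers gives the theorem.

The saving comes from projecting on the left, onto the column space of $C$, rather than on the right, onto the span of the centers. The matrices $EX$ and $\tilde PX$ are orthogonal for exact PCA, but need not be for distributed PCA. In contrast, $QE$ and $Q\tilde P$ are orthogonal for every $Q$, whichever subspace the data was projected onto.

*Fast Version:* Since Lemma 3 applies to any projection, it also covers the version of disPCA that uses subspace embeddings and randomized SVD. For that version, Balcan et al. have an extra error term $\epsilon\|PX\|_F^2$. Theorem 4 removes it, and needs only embeddings of constant distortion.

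**Related Work.** The case of one server is due to Feldman et al. (2013). The journal version (Feldman et al., 2020) also proves it by projecting onto the span of the centers and applying the weak triangle inequality. Sohler and Woodruff (2018) extend this kind of pointwise comparison to other powers of the distance, using a differently constructed subspace.

The closest work to our Lemma 3 is that of Cohen et al. (2015); see also Musco and Musco (2020). We take from it the ideas of projecting on the left and of controlling the error by the top singular values of the residual. They compare $\|P-QP\|_F^2$ with $\|\tilde P-Q\tilde P\|_F^2$ for rank $k$ projections $Q$. For $k$-means, this preserves the cost of every *partition*, with each data set using its own centroids, and $O(k/\epsilon)$ dimensions suffice. The theorem considered here uses the *same arbitrary centers* for both data sets, and it is false at that dimension (Remark 2). Our addition is identity (3) below, which handles arbitrary centers.

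Lemma 1 combines known ideas. Bounding a singular value by an average of earlier ones (Fact 1) is used by Feldman et al. (2013) and Balcan et al. (2014). Covariance error bounds such as (1), which add up across servers, are standard in matrix sketching (Ghashami et al., 2016; Huang et al., 2021). The passage from covariance error to the spectral norm of the residual appears in Drineas et al. (2006). We prove everything we use from these works.

## 2 Preliminaries

**Communication Model.** Server $i\in\{1,\dots,s\}$ holds $n_i$ points, the rows of $P_i\in\mathbb R^{n_i\times d}$, and can exchange messages with a coordinator. Stacking the $P_i$ gives $P\in\mathbb R^{n\times d}$, with rows $p_1,\dots,p_n$. The partition is arbitrary, and the data need not be centered.

**Singular Values.** Write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ and $\|A\|_F^2=\langle A,A\rangle$. Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, padded with zeros, and let $\|A\|_2=\sigma_1(A)$. By the min-max principle, if $\|Ax\|\le\|Bx\|$ for all $x$, then $\sigma_j(A)\le\sigma_j(B)$ for all $j$. By the Eckart–Young theorem,
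$$
\tau_m(A):=\min_{\operatorname{rank}B\le m}\|A-B\|_F^2=\sum_{j>m}\sigma_j^2(A).
$$

**Fact 1.** *For $m\le t$, both $\sigma_{t+1}^2(P)$ and $\sum_{i=1}^s\sigma_{t+1}^2(P_i)$ are at most $\tau_m(P)/(t+1-m)$.*

*Proof.* Keeping only the terms $j=m+1,\dots,t+1$ shows that $\tau_m(A)\ge(t+1-m)\,\sigma_{t+1}^2(A)$ for any $A$. Also $\sum_i\tau_m(P_i)\le\tau_m(P)$, since every block of rows of a matrix of rank at most $m$ has rank at most $m$. ∎

**$\ell_2$-Error Fitting.** In linear (or affine) *$r$-Subspace $k$-Clustering*, a solution $\mathcal L$ is a set of $k$ linear (or affine) subspaces of dimension $r$, called centers. Its cost is
$$
d^2(P,\mathcal L)=\sum_{j=1}^n\ \min_{L\in\mathcal L}\ \min_{c\in L}\|p_j-c\|^2 .
$$
The affine case with $r=0$ is $k$-means. The centers of any solution lie in a common linear subspace of dimension at most $m$, where $m=kr$ in the linear case and $m=k(r+1)$ in the affine case.

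## 3 Communication versus Solution Quality

The protocol is as follows. It communicates $O(std)$ words. We assume $t<d$, since otherwise nothing is discarded.

> **Algorithm disPCA** (with parameters $t_1=t_2=t$)
>
> 1. Server $i$ computes its $t$ largest singular values, as a diagonal matrix $\Sigma_i$, and corresponding right singular vectors $V_i\in\mathbb R^{d\times t}$. It sends $Y_i=\Sigma_iV_i^\top$.
> 2. The coordinator stacks the $Y_i$ into $Y$, and outputs the top $t$ right singular vectors $V\in\mathbb R^{d\times t}$ of $Y$.

For any $V$ with orthonormal columns, we write
$$
\tilde P=PVV^\top,\qquad E=P-\tilde P,\qquad c_0=\|E\|_F^2 .
$$
Note that $\|E\|_2$ is the maximum of $\|Px\|$ over unit vectors $x$ with $V^\top x=0$.

Any variance in such a direction was dropped either by the servers or by the coordinator, and each of them drops only small singular values. This is all we need to know about the algorithm.

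**Lemma 1.** *For $m\le t$, the output of disPCA satisfies $\|E\|_2^2\le 2\tau_m(P)/(t+1-m)$.*

*Proof.* By the SVD of $P_i$, the matrix $P_i^\top P_i-Y_i^\top Y_i$ is positive semidefinite with largest eigenvalue $\sigma_{t+1}^2(P_i)$. Summing over $i$, every unit vector $x$ satisfies
$$
\|Yx\|^2\ \le\ \|Px\|^2\ \le\ \|Yx\|^2+\sum_{i=1}^s\sigma_{t+1}^2(P_i). \tag{1}
$$
If $V^\top x=0$, then $\|Yx\|\le\sigma_{t+1}(Y)\le\sigma_{t+1}(P)$, by the choice of $V$ and the left half of (1). Substitute this into the right half and apply Fact 1. ∎

### 3.1 Guarantees for $\ell_2$-Error Fitting

We now state the main theorem, with an explicit dimension.

**Theorem 2** (Balcan et al., 2014)**.** *Let $\epsilon\in(0,1/2]$, and let $m=kr$ for linear centers or $m=k(r+1)$ for affine centers. Run disPCA with $t\ge m+\lceil4m/\epsilon^2\rceil-1$. Then, with $c_0=\|E\|_F^2\ge0$, every set $\mathcal L$ of $k$ centers satisfies*
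$$
(1-\epsilon)\,d^2(P,\mathcal L)\ \le\ d^2(\tilde P,\mathcal L)+c_0\ \le\ (1+\epsilon)\,d^2(P,\mathcal L).
$$
*Hence a solution that is $\alpha$-approximate for $\tilde P$ is $\frac{1+\epsilon}{1-\epsilon}\alpha$-approximate for $P$.*

**Remark 1.** The dimension is $O(rk/\epsilon^2)$ for $r\ge1$. For $k$-means it is $k+\lceil4k/\epsilon^2\rceil-1$, which is exactly the value stated in Appendix B.2 of Balcan et al. (2014). Their range $\epsilon\in(0,1/3)$ is covered.

**Remark 2.** For $k$-means, the order $k/\epsilon^2$ cannot be improved, even with one server and a different choice of $c_0$. An example is given in Appendix A.

The theorem follows from the next lemma, which involves neither servers nor centers.

**Lemma 3.** *Let $\epsilon\in(0,1/2]$, and let $V$ be any matrix with orthonormal columns for which*
$$
m\|E\|_2^2\le\tfrac{\epsilon^2}{2}\,\tau_m(P). \tag{2}
$$
*Then every $C\in\mathbb R^{n\times d}$ of rank at most $m$ satisfies*
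$$
(1-\epsilon)\|P-C\|_F^2\ \le\ \|\tilde P-C\|_F^2+c_0\ \le\ (1+\epsilon)\|P-C\|_F^2 .
$$

*Proof.* Let $Q\in\mathbb R^{n\times n}$ be the orthogonal projection onto the column space of $C$, so that $QC=C$. Since $E\tilde P^\top=0$, we have $\|P\|_F^2=\|\tilde P\|_F^2+c_0$ and $\langle QE,QP\rangle=\|QE\|_F^2$. Expanding the squares therefore gives
$$
\|\tilde P-C\|_F^2+c_0-\|P-C\|_F^2\ =\ 2\langle E,C\rangle\ =\ 2\|QE\|_F^2+2\langle QE,\,C-QP\rangle. \tag{3}
$$
Both $Q$ and $QP$ have rank at most $m$, so (2) gives
$$
\|QE\|_F^2\le m\|E\|_2^2\le\tfrac{\epsilon^2}{2}\|P-QP\|_F^2 .
$$
By Cauchy–Schwarz and $2ab\le a^2/\epsilon+\epsilon b^2$, the absolute value of (3) is at most
$$
\left(2+\tfrac1\epsilon\right)\|QE\|_F^2+\epsilon\|QP-C\|_F^2\ \le\ \epsilon\|P-QP\|_F^2+\epsilon\|QP-C\|_F^2\ =\ \epsilon\|P-C\|_F^2 .
$$
The inequality uses $2+1/\epsilon\le2/\epsilon$. The equality is the Pythagorean theorem for $(I-Q)(P-C)$ and $Q(P-C)$. ∎

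**Proof of Theorem 2.** Since $t+1-m\ge4m/\epsilon^2$, Lemma 1 gives (2). Let $\mathcal C$ be the set of $n\times d$ matrices in which each row lies on some center of $\mathcal L$. Every $C\in\mathcal C$ has rank at most $m$, and $d^2(A,\mathcal L)=\min_{C\in\mathcal C}\|A-C\|_F^2$ for every $A\in\mathbb R^{n\times d}$. Minimizing each of the three expressions in Lemma 3 over $\mathcal C$ proves the two inequalities.

If $\mathcal L$ is $\alpha$-approximate for $\tilde P$ and $\mathcal L'$ is any solution, then, since $\alpha\ge1$ and $c_0\ge0$,
$$
(1-\epsilon)\,d^2(P,\mathcal L)\le d^2(\tilde P,\mathcal L)+c_0\le\alpha\left(d^2(\tilde P,\mathcal L')+c_0\right)\le\alpha(1+\epsilon)\,d^2(P,\mathcal L').\qquad∎
$$

This completes the proof of the main theorem. Nothing below is needed for it.

## 4 Fast Distributed PCA

Balcan et al. (2014, Section 4) speed up disPCA with two randomized subroutines. We describe each by the guarantee it gives when it succeeds.

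**Subspace Embeddings.** Server $i$ replaces $P_i$ by a matrix $A_i=H_iP_i$ with fewer rows, for instance using the embedding of Clarkson and Woodruff (2013). We require only
$$
\tfrac12\|P_ix\|\le\|A_ix\|\le\tfrac32\|P_ix\|\quad\text{for all }x. \tag{4}
$$

**Randomized SVD.** The exact SVD of a matrix $M$ is replaced by the method of Halko et al. (2011), which returns a matrix $W$ with $O(t)$ orthonormal columns. We require, for a constant $\beta\ge1$,
$$
\|M-MWW^\top\|_2\le\beta\,\sigma_{t+1}(M). \tag{5}
$$

**The Fast Protocol.** Server $i$ applies randomized SVD to $A_i$ and obtains $W_i$. It sends the singular values and right singular vectors of $B_i=A_iW_iW_i^\top$, as a matrix $Y_i$ with $O(t)$ rows and $Y_i^\top Y_i=B_i^\top B_i$. The coordinator applies randomized SVD to the stacked matrix $Y$ and obtains $V$.

**Theorem 4.** *Let $\epsilon$ and $m$ be as in Theorem 2, and let $t\ge m+18\beta^2(\beta+2)^2m/\epsilon^2$. Whenever (4) holds at every server and (5) holds in all $s+1$ calls, the output of the fast protocol satisfies the conclusions of Theorem 2.*

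The subroutines worsen the bound of Lemma 1 by only a constant factor, so Lemma 3 applies as before. The complete proof is in Appendix B. The analysis of Balcan et al. already conditions on (5) and on a stronger form of (4). Theorem 4 concerns accuracy only, and we do not revisit the running time or success probability of the subroutines.

## References

M.-F. Balcan, V. Kanchanapally, Y. Liang, and D. Woodruff. Improved distributed principal component analysis. In *NIPS*, 2014. arXiv:1408.5823.

K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015. arXiv:1410.6801.

P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1), 2006.

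D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering. In *SODA*, 2013. Journal version: *SIAM Journal on Computing*, 49(3), 2020. arXiv:1807.04518.

M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016. arXiv:1501.01711.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

Z. Huang, X. Lin, W. Zhang, and Y. Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. *Journal of Machine Learning Research*, 22(80), 2021.

C. Musco and C. Musco. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434, 2020.

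Y. Qu, G. Ostrouchov, N. Samatova, and A. Geist. Principal component analysis for dimension reduction in massive distributed data sets. 2002.

C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. In *FOCS*, 2018. arXiv:1809.02961.

## A Tightness for $k$-Means

We justify Remark 2. Let $k=2h$, and let $t=(b-1)h$ for an integer $b\ge2$. We show that if $t\le k/(8\epsilon^2)$, there is an input on which no constant $c_0$ satisfies the inequalities of Theorem 2.

Let $S=\{\pm e_1,\dots,\pm e_h\}\subset\mathbb R^h$, and give a single server all the points of $S^b\subset\mathbb R^{bh}$. Then $P^\top P$ is a multiple of the identity, so disPCA may keep the first $b-1$ blocks of coordinates and discard the last. Let $\mathcal L_j$ consist of the $k$ points that equal $\sqrt b\,u$ in block $j$, for some $u\in S$, and vanish elsewhere. The cost per point is as follows.

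| | $\mathcal L_1$ | $\mathcal L_b$ |
|---|---|---|
| $P$ | $2b-2\sqrt b$ | $2b-2\sqrt b$ |
| $\tilde P$ | $2b-1-2\sqrt b$ | $2b-1$ |

If one constant $c_0$ served both solutions, we would have $2\sqrt b\le2\epsilon(2b-2\sqrt b)$, that is, $\sqrt b-1\ge1/(2\epsilon)$. This would give $t=(b-1)h>(\sqrt b-1)^2h\ge k/(8\epsilon^2)$, a contradiction.

The example does not depend on how ties are broken. Scaling the last block of the data by a factor slightly below $1$ forces disPCA to discard that block, and the strict violation persists by continuity. ∎

## B Proof of Theorem 4

Let $A$ and $B$ be obtained by stacking the $A_i$ and the $B_i$, and put $\rho^2=\tau_m(P)/(t+1-m)$. Squaring and summing shows that (4) also holds for the pair $P,A$. By the min-max principle and Fact 1,
$$
\sigma_{t+1}(A)\le\tfrac32\rho
\qquad\text{and}\qquad
\sum_i\sigma_{t+1}^2(A_i)\le\left(\tfrac32\rho\right)^2 .
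$$
By (5) at the servers,
$$
\|A-B\|_2^2\le\sum_i\|A_i-B_i\|_2^2\le\left(\tfrac32\beta\rho\right)^2 .
$$
Since $Y^\top Y=B^\top B$, Weyl's inequality gives
$$
\sigma_{t+1}(Y)=\sigma_{t+1}(B)\le\sigma_{t+1}(A)+\|A-B\|_2\le\tfrac32(1+\beta)\rho .
$$
Now let $x$ be a unit vector with $V^\top x=0$. By (5) at the coordinator, $\|Bx\|=\|Yx\|\le\beta\,\sigma_{t+1}(Y)$. Hence
$$
\tfrac12\|Px\|\le\|Ax\|\le\|Bx\|+\|A-B\|_2\le\tfrac32\beta(\beta+2)\rho .
$$
Thus $\|E\|_2\le3\beta(\beta+2)\rho$, and the choice of $t$ gives (2). The proof of Theorem 2 used no property of $V$ other than (2), so its conclusions hold. ∎
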